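# Mini-batch algorithms with Chebyshev and Barzilai–Borwein steps: near-optimal complexity without momentum when the Hessian is stable

Claude

*Autonomous unpublished manuscript*

## Abstract

Step size rules for variance reduced methods usually aim at the complexity $O((n+\kappa)\log(1/\epsilon))$ of a tuned constant step, where $n$ is the sample size and $\kappa$ the condition number. The optimal order $n+\sqrt{n\kappa}$ is normally reached by adding momentum. In this paper, we show that the mini-batch semi-stochastic gradient descent (mS2GD) method reaches this order, up to logarithmic factors, through its step sizes and epoch lengths, provided that the Hessian varies slowly in a relative sense. We alternate ordinary epochs with damped Chebyshev steps, set their scale by the Barzilai–Borwein (BB) quotient, and repeat a cycle of epochs if it fails a decrease test. For smooth, strongly convex, $M$-quasi-self-concordant sums of convex functions, the expected work with small mini-batches is
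$$\tilde O\big((n+\sqrt{n\kappa})\log(1/\epsilon)+nMD+\sqrt{n\kappa MD}\big),$$
where $D$ is the radius of the initial level set. The strong convexity constant need not be known. This covers ridge regression, where $M=0$, and $\ell_2$-regularized logistic regression. With an additional $\ell_1$ term, we prove the accelerated rate locally, near a nondegenerate solution.

**Keywords:** Stochastic optimization; Mini batches; Barzilai–Borwein method; Chebyshev step sizes; Variance reduction

## 1. Introduction

Training a model often amounts to minimizing an average of $n$ convex losses. When $n$ is large, full gradients are expensive, while sampled gradients are too noisy to give linear convergence. Variance reduced methods such as SVRG [1], Prox-SVRG [2] and mS2GD [3] combine the two. With a well-chosen constant step size, they need $O((n+\kappa)\log(1/\epsilon))$ component gradients.

For ill-conditioned problems this is not optimal. Catalyst [4], Katyusha [5] and the primal-dual method of Lan and Zhou [6] replace $n+\kappa$ by $n+\sqrt{n\kappa}$, up to logarithms in the first case. This is the order of the known lower bounds [6,7]. All three methods use extrapolation or auxiliary sequences. Can a step size rule achieve the same gain?

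Earlier work on step sizes follows two lines. The first seeks to avoid tuning by means of the BB quotient [8]. Tan et al. [9] introduced SVRG-BB, whose analysis requires an inner loop of length at least of order $\kappa^2$. Li et al. [10] tied the length of the inner loop to the BB step. Yang et al. [11], whose paper is our starting point, proposed mS2GD-BB and reported that it can outperform the best-tuned constant step on logistic regression. They state the complexity $O((n+\kappa)\log(1/\epsilon))$. We do not use their theorem, because its proof replaces the step size by an upper bound in a term that requires a lower bound. None of these papers claims an order below $n+\kappa$.

The second line seeks acceleration from long steps. On quadratics, Chebyshev steps give gradient descent the order $\sqrt\kappa$ [12]. Lebedev and Finogenov [13] found a stable ordering of these steps, and Agarwal et al. [14] bounded its response to additive perturbations. On general smooth strongly convex functions, silver steps give the order $\kappa^{0.786\ldots}$ [15], also with a proximal term [16]. No deterministic predetermined schedule has a better exponent [17,18]. Adaptive and random steps do better, but the convex rates known to us have exponents of at most about $1.36$, against $2$ for momentum [19–21]. The order $\sqrt\kappa$ is known for separable functions [22] and, up to logarithms, for regularized logistic regression with separable data [23]. Long steps for stochastic gradients of bounded variance are studied in [24].

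In this paper, we obtain the order $\tilde O(n+\sqrt{n\kappa})$ without changing the update of mS2GD. There are two results.

1. For smooth, strongly convex, quasi-self-concordant objectives, a BB rule with an acceptance test attains this order per digit of accuracy from every starting point, after a start-up cost independent of $\epsilon$ (Theorem 1).
2. A predetermined schedule with no test attains it globally on strongly convex quadratics. It does so locally, with high probability, on every twice continuously differentiable strongly convex sum, even with an $\ell_1$ term if the solution is nondegenerate (Theorem 2).

To our knowledge, these are the first such bounds for a primal variance reduced method without momentum. The main difficulty is that long steps amplify both sampling noise and changes of the Hessian. We raise each Chebyshev step to a power slightly below one. This costs only a constant factor, and the resulting schedule tolerates relative errors of inverse polylogarithmic size.

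Section 2 describes the method. Section 3 states the results and compares complexities. Section 4 applies them to regularized regression, and Section 5 concludes. The proofs are in Appendix A.

## 2. Algorithm

### 2.1. Problem statement

We consider
$$\min_{w\in\mathbb R^d}P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^nf_i(w),\tag{1}$$
where $R=0$ or $R=\lambda_1\|\cdot\|_1$. Any ridge term is included in each $f_i$. The minimizer is $w_*$, and $\|\cdot\|$ is the Euclidean norm. *Work* is the number of evaluations of component gradients and component values.

### 2.2. mS2GD

Fix a mini-batch size $b\in\{1,\dots,n\}$. An *epoch* with step size $\eta$ and length $m'$ starts from a snapshot $x_0$, computes $\nabla F(x_0)$, and performs
$$x_{t+1}=\operatorname{prox}_{\eta R}(x_t-\eta G_t),\qquad G_t=\nabla F(x_0)+\frac1b\sum_{i\in I_t}\big(\nabla f_i(x_t)-\nabla f_i(x_0)\big)\tag{2}$$
for $0\le t<m'$. The sets $I_t$ are independent uniform subsets of size $b$. The next snapshot is $x_{m'}$.

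In [3,11] the length of an epoch is random, whereas we prescribe it. An epoch of length one is an exact proximal gradient step.

### 2.3. Damped Chebyshev update step

Define
$$\psi_0=0,\qquad \psi_{2t}=\frac{\psi_t}2,\qquad \psi_{2t+1}=\frac\pi2-\frac{\psi_t}2,\qquad h_t=\frac1{\sin^2\psi_t}\quad(t\ge1).\tag{3}$$
The sequence $h_t$ begins $1,\ 2,\ 2,\ 6.83,\ 1.17,\ 6.83,\ 1.17,\ 26.27,\dots$ It is a Chebyshev sequence ordered as in [13,14].

Let $L$ be a common Lipschitz constant of the $\nabla f_i$, and let $L_F\le L$ be one for $\nabla F$. Let $m$ be the least power of two with $m\ge n/b$. Algorithm 1 lists epochs whose step sizes add up to order $T$.

> **Algorithm 1** $\mathrm{Cycle}(w,T,\delta)$
>
> Let $K\ge1$ be the least power of two such that $\eta:=\dfrac{2T}{mK^2}\le\min\Big\{\dfrac1{L_F},\dfrac{b\delta^2}L\Big\}$.
>
> Set $\tau=T/K^2$ and $\theta=1/\log_2(4K)$. Start from $w$.
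>
> **for** $t=1,\dots,K$ **do**
> - *Short stage:* run epochs of lengths $m,m/2,\dots,1$, all with step size $\eta$.
> - *Long stage* (only if $t<K$): run one epoch of length one with step size $\tau h_t^{1-\theta}$.
>
> **return** the last iterate.

The decreasing lengths in a short stage reduce the noise in the gradient before the next long step. The power $1-\theta$ makes earlier errors decay.

### 2.4. mS2GD with BB cycles

Let $\alpha$ and $\gamma$ be absolute constants, fixed in Appendix A, and put
$$\delta(T)=\big(\log_2(4n+LT)\big)^{-\alpha}.\tag{4}$$
Algorithm 2 treats the case $R=0$. It uses the constant $M$ of Assumption 3 below, with $1/0=\infty$.

> **Algorithm 2** mS2GD with BB cycles
>
> **Input:** $w_0$, $b$, $L$, $L_F$, $M$. Set $\hat T_0=1/L$.
>
> **for** $k=0,1,2,\dots$ **do**
> 1. Compute $g_k=\nabla F(w_k)$, and stop if $g_k=0$. If $k>0$, set
> $$\hat T_k=2\gamma^2\,\frac{\|w_k-w_{k-1}\|^2}{(w_k-w_{k-1})^T(g_k-g_{k-1})}.\tag{5}$$
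> 2. Set $\delta_k=\min_{j\le k}\delta(\hat T_j)$ and $T_k=\min\{\hat T_k,\ \delta_k^2/(M\|g_k\|)\}$.
> 3. Compute $w_+=\mathrm{Cycle}(w_k,T_k,\delta_k)$ and $g_+=\nabla F(w_+)$. Repeat this from $w_k$ with fresh samples until
> $$\|g_+\|\le2\|g_k\|,\qquad T_k\|g_+\|^2+(w_+-w_k)^T(g_+-g_k)\le\gamma\big(F(w_k)-F(w_+)\big).\tag{6}$$
> 4. Set $w_{k+1}=w_+$.

If $K=1$ and $T_k=\hat T_k$, the step size is $4\gamma^2/m$ times the BB quotient. This is the rule of mS2GD-BB, with a constant in place of $b$. When that step would be too large for the inner loop, Algorithm 1 spreads it over a cycle. The accepted cycles always form a single trajectory of (2).

## 3. Analysis

### 3.1. Assumptions

**Assumption 1.** Each $f_i$ is convex with an $L$-Lipschitz gradient. The average $F$ is twice continuously differentiable, and $\nabla F$ is $L_F$-Lipschitz.

**Assumption 2.** $F$ is $\mu$-strongly convex with $\mu>0$.

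**Assumption 3.** $\nabla^2F(v)\preceq e^{M\|v-w\|}\nabla^2F(w)$ for all $v,w$.

Assumption 3 is the Hessian stability that comes from quasi-self-concordance [25,26]. It holds with $M=0$ for quadratics. Under Assumption 2, it also holds with $M=L_2/\mu$ whenever the Hessian is $L_2$-Lipschitz. We write
$$\kappa=\frac L\mu,\qquad \kappa_b=\frac{\max\{L,bL_F\}}\mu,\qquad D=\max\{\|w-w_*\|:F(w)\le F(w_0)\}.$$
The notation $\tilde O$ hides a fixed power of $\log(2n\kappa(1+MD))$, and nothing that depends on $\epsilon$.

### 3.2. Main result

**Theorem 1.** *There are absolute constants $\alpha,\gamma$ with the following property. Let $R=0$, let Assumptions 1–3 hold, and let $0<\epsilon\le1/2$. For every $w_0$ and every $b$, Algorithm 2 finds $w_k$ with*
$$F(w_k)-F(w_*)\le\epsilon\,[F(w_0)-F(w_*)]$$
*after expected work, rejected cycles included, of*
$$\tilde O\Big((n+\sqrt{n\kappa_b})\log\frac1\epsilon+nMD+\sqrt{n\kappa_bMD}\Big).\tag{7}$$

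The second result uses $\mu$, but it needs neither Assumption 3 nor function values.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $R=\lambda_1\|\cdot\|_1$ with $\lambda_1\ge0$. Put $T=480/\mu$, $\delta=\delta(T)$ and $w_{k+1}=\mathrm{Cycle}(w_k,T,\delta)$. Each cycle costs at most $n+\sqrt{n\kappa_b}$ times a polylogarithmic factor in $n\kappa$.*

*(a) If $F$ is quadratic and $\lambda_1=0$, then for every $w_0$,*
$$\mathbb E[P(w_k)-P(w_*)]\le\kappa\,4^{-k}[P(w_0)-P(w_*)].$$

*(b) In general, let $r_*>0$ be such that*
$$e^{-\delta}\nabla^2F(w_*)\preceq\nabla^2F(w)\preceq e^{\delta}\nabla^2F(w_*)\qquad\text{for }\|w-w_*\|\le r_*.$$
*If $\lambda_1>0$, assume also that $w_0$ has the sign pattern of $w_*$, that $r_*<|w_{*,j}|$ whenever $w_{*,j}\ne0$, and that $3Lr_*\le\lambda_1-|\nabla_jF(w_*)|$ whenever $w_{*,j}=0$. Let $0<\xi<1$, and suppose that $\operatorname{dist}(0,\partial P(w_0))\le\xi\delta\mu r_*$. Then there is an event $\mathcal E$ of probability at least $1-\xi$ such that, for all $k$,*
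$$\mathbb E\big[\mathbf 1_{\mathcal E}\,(P(w_k)-P(w_*))\big]\le\kappa\,4^{-k}[P(w_0)-P(w_*)].$$

**Proof.** Both theorems are proved in Appendix A. □

A radius $r_*$ as in (b) always exists when $\lambda_1=0$. When $\lambda_1>0$, it exists if the solution is nondegenerate, meaning that $|\nabla_jF(w_*)|<\lambda_1$ at every zero coordinate.

### 3.3. Complexity analysis

For $b\le L/L_F$ we have $\kappa_b=\kappa$, so mini-batching in this range does not increase the bound. Table 1 compares the coefficients of $\log(1/\epsilon)$.

**Table 1.** Work per digit of accuracy.

| Method | Work | Momentum | Needs Hessian stability |
|---|---|---|---|
| SVRG, mS2GD [1,3] | $O(n+\kappa)$ | no | no |
| Full gradients with silver steps [15,16] | $O(n\kappa^{0.787})$ | no | no |
| Katyusha [5] | $O(n+\sqrt{n\kappa})$ | yes | no |
| Algorithm 2, after start-up | $\tilde O(n+\sqrt{n\kappa})$ | no | yes |

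The hard instance of Lan and Zhou [6] is quadratic, so it satisfies Assumption 3 with $M=0$. In it, a call to $f_i$ reveals at most one new coordinate of the $i$th block of variables. This restriction applies to (2) for all step sizes and epoch lengths. Hence, for $\kappa\ge2n$, small $\epsilon$ and large dimension, no step size rule improves the first term of (7) by more than logarithmic factors.

The last two terms of (7) are paid once. They are $\tilde O(\kappa)$ whenever $MD\le\kappa/n$, and the first term absorbs them when $MD=O(1)$.

For $n=1$, Theorem 1 concerns plain gradient descent. It gives $\tilde O(\sqrt\kappa\log(1/\epsilon)+\sqrt{\kappa MD}+MD)$ evaluations, with no separability assumption on the function or the data.

## 4. Application to regularized regression

For ridge regression, $M=0$. Both theorems then give $\tilde O((n+\sqrt{n\kappa_b})\log(1/\epsilon))$ from every starting point.

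The test problem of [11] has
$$f_i(w)=\log\big(1+\exp(-b_ia_i^Tw)\big)+\frac{\lambda_2}2\|w\|^2,\qquad R(w)=\lambda_1\|w\|_1,$$
with labels $b_i=\pm1$. The third derivative of the logistic loss is bounded in absolute value by the second [25]. We may therefore take
$$L=\tfrac14\max_i\|a_i\|^2+\lambda_2,\qquad M=\max_i\|a_i\|,$$
and both constants are read from the data. For normalized data, $M=1$ however small $\lambda_2>0$ is, although $D$ may grow as $\lambda_2$ decreases. Theorem 1 applies when $\lambda_1=0$. Theorem 2(b) applies near a nondegenerate solution when $\lambda_1>0$.

## 5. Conclusion

We have shown that step sizes and epoch lengths can give mS2GD the accelerated order $n+\sqrt{n\kappa}$, up to logarithms, when the Hessian is stable. The BB quotient supplies the scale of the long steps, so $\mu$ need not be known.

The result has limits. For the $\ell_1$ regularizer it is only local. Some regularity beyond smoothness and strong convexity is necessary for deterministic predetermined schedules, already when $n=1$ [17,18]. The logarithmic powers in our proof are large, and we make no claim about practical running times.

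## Appendix A

### A1. Technical results

Throughout, $C$ and $c$ are positive absolute constants. In this subsection they do not depend on $\alpha$ or $\gamma$. For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Let $\nu(t)$ be the exponent of $2$ in the integer $t\ge1$.

The first lemma uses the factorization behind [13,14].

**Lemma 1.** *We have $h_t\ge1$ and $4^{\nu(t)-1}\le h_t\le4^{\nu(t)+1}$. Let $x\in[0,1]$.*

*(i) If $I$ is an interval of $n_1\ge1$ positive integers and $\nu_*=\max_I\nu$, then*
$$\prod_{t\in I}|1-h_tx|\le\max\{1,4^{\nu_*+1}x\}\,\max\{1,4n_1^2x\}^2.$$

*(ii) If $K\ge2$ is a power of two, then $\prod_{t=1}^{K-1}|1-h_tx|\le(1+K^2x/10)^{-1}$.*

**Proof.** By (3), $2^{\nu(t)}\psi_t\in[\pi/4,\pi/2]$, which gives the bounds on $h_t$. Also
$$(1-h_{2t}x)(1-h_{2t+1}x)=1-4h_tx(1-x).$$
Write $x=\sin^2\psi$ with $\psi\in[0,\pi/2]$. Induction on $j$ gives
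$$\prod_{2^jt\le i<2^j(t+1)}(1-h_ix)=1-h_t\sin^2(2^j\psi).\tag{A.1}$$

(i) Put $\chi_j=\max\{1,4^jx\}$. Since $\sin^2(2^j\psi)\le\min\{1,4^jx\}$, the block (A.1) has absolute value at most $\chi_{k+1}/\chi_j$, where $k=\nu(2^jt)$ is the valuation of its first index.

Let $t_*\in I$ have valuation $\nu_*$. Neither $t_*-2^{\nu_*}$ nor $t_*+2^{\nu_*}$ lies in $I$. Let $j_0=\lfloor\log_2n_1\rfloor$.

Split the part of $I$ before $t_*$ into blocks of strictly increasing lengths $2^j$. Each has $k=j$, so their product is at most $\prod_{j\le j_0}\chi_{j+1}/\chi_j=\chi_{j_0+1}$.

Split the rest into blocks of strictly decreasing lengths $2^{j_1},2^{j_2},\dots$ The first has $k=\nu_*$, and the $i$th has $k=j_{i-1}$ for $i\ge2$. Their product is at most $\chi_{\nu_*+1}\chi_{j_0+1}$. This proves (i).

(ii) By (A.1) with $t=1$, the product equals
$$\prod_{2^j<K}\cos^2(2^j\psi)=\frac{\sin^2(K\psi)}{K^2x}\qquad(x>0).$$
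If $K^2x>2$, the right side gives the claim. Otherwise $K\psi\le\pi$, and the last factor is at most $1-(K\psi/\pi)^2\le1-K^2x/10$. □

We now fix one cycle, with $R=0$, starting from $w$. Multiply all $f_i$ by $\tau$ and divide $T$ and all step sizes by $\tau$. This leaves the iterates unchanged, so we may assume
$$\tau=1,\qquad T=K^2,\qquad \eta=2/m.$$
The conclusions of Lemmas 2(i) and 5 are invariant under this scaling.

Put $N=2K$ and $\ell=\log_2(4mK)$. Number the stages $u=1,\dots,N-1$, so that odd stages are short and even stages are long. For $0\le\lambda\le1/\eta$, define
$$\phi_u(\lambda)=\begin{cases}(1-\eta\lambda)^{2m-1},&u\text{ odd},\\ 1-h_{u/2}^{1-\theta}\lambda,&u\text{ even},\end{cases}\qquad \omega_u(\lambda)=\begin{cases}\sqrt{\lambda+1/T}\,/(1+\lambda),&u\text{ odd},\\ \sqrt{\lambda+1/T},&u\text{ even}.\end{cases}$$
The definition of $\omega_u$ also applies to $u=0$ and $u=N$. For odd $u$ we have $0\le\phi_u\le e^{-2\lambda}$. Finally, set
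$$\sigma_u=4^{\nu(u)},\qquad W_{u,v}=\prod_{u<i<v}\phi_i,\qquad p=W_{0,N},\qquad \mathcal K(u,v)=\sup_{0\le\lambda\le1/\eta}\omega_u\omega_v|W_{u,v}|.$$
A long stage $u$ has step size at most $\sigma_u$.

**Lemma 2 (Damping).**

*(i) $|p(\lambda)|\le(1+T\lambda/160)^{-1}$ and $1-p(\lambda)\le CT\lambda$.*

*(ii) Let $0\le u<v\le N$ and $\sigma_*=\max_{u<i<v}\sigma_i$, with $\sigma_*=0$ if $v=u+1$. Then*
$$\mathcal K(u,v)\le\frac{\Lambda}{(v-u)^2}\Big(1+\frac{\sigma_*}{(v-u)^2}\Big),\qquad \Lambda=C\ell^8.$$

**Proof.** For $z\ge0$,
$$|1-z^{1-\theta}|\le|1-z|\,\max\{1,z\}^{-\theta}.\tag{A.2}$$
For $\lambda\le1$ we apply this with $z=h_tx$, where $x=\lambda^{1/(1-\theta)}\le\lambda$. Since $\theta\le1/2$ and $N^\theta\le2$,
$$x\ge\lambda/16\qquad\text{if }N^{-2}\le\lambda\le1.\tag{A.3}$$
For $\lambda>1$ we use Chebyshev's extremal inequality: a polynomial of degree $j$ bounded in absolute value by $A$ on $[0,1]$ is bounded by $A(4\lambda)^j$ at $\lambda$. In this range, $4\lambda e^{-2\lambda}<0.55$.

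(i) The first bound is clear for $K=1$. For $K\ge2$ there are three cases.

- If $\lambda<N^{-2}$, every factor of $p$ lies in $[0,1]$, and $h_{K/2}^{1-\theta}\ge K^2/64$. Hence $p\le1-T\lambda/64$.
- If $N^{-2}\le\lambda\le1$, use (A.2), (A.3) and Lemma 1(ii).
- If $\lambda>1$, then $|p|\le(4\lambda)^{K-1}e^{-2K\lambda}\le0.55^K/(4\lambda)\le(1+T\lambda)^{-1}$.

For the second bound, if $\lambda<N^{-2}$, then $1-p$ is at most $\lambda$ times the sum of all step sizes. That sum is at most $4K+\sum_{0<u<N}\sigma_u\le CT$. Otherwise $1-p\le2\le8T\lambda$.

(ii) Suppose that $n_1$ long stages and $n_0$ short stages lie strictly between $u$ and $v$. Let $Q(\lambda)$ be the product of the long factors.

First let $0<\lambda\le1$, and let $j$ be least with $4^jx\ge8$. Then $2^j<6/\sqrt x$, and every multiple $t$ of $2^j$ has $h_tx\ge2$. So at least $n_1\sqrt x/6-1$ of the long factors gain a factor $2^{-\theta}$ in (A.2). With Lemma 1(i),
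$$|Q(\lambda)|\le2(1+\sigma_*x)(1+4n_1^2x)^2e^{-\theta n_1\sqrt x/9}\le C\theta^{-8}\frac{1+\sigma_*x}{(1+n_1^2x)^2}.$$
This also holds when $n_1=0$. We have $1/\theta\le\ell$ and $v-u\le\min\{N,2n_1+2\}$. Using (A.3) when $\lambda\ge N^{-2}$, we get
$$|Q(\lambda)|\le C\ell^8\frac{1+\sigma_*\lambda}{(1+(v-u)^2\lambda)^2}\qquad(0\le\lambda\le1).\tag{A.4}$$
Moreover,
$$\omega_u\omega_v\le\frac{4(1+(v-u)^2\lambda)}{(v-u)^2},\qquad 1+\sigma_*\lambda\le\Big(1+\frac{\sigma_*}{(v-u)^2}\Big)\big(1+(v-u)^2\lambda\big).$$
Since $|W_{u,v}|\le|Q|$, the claim follows for $\lambda\le1$.

Now let $\lambda>1$. If exactly $o$ of the two endpoints are even, then $n_0=n_1-1+o$ and $\omega_u\omega_v\le2\lambda^{o-1}$. By (A.4) and the extremal inequality,
$$\omega_u\omega_v|W_{u,v}|\le C\ell^8(1+\sigma_*)(4\lambda e^{-2\lambda})^{n_0}\le C\ell^8(1+\sigma_*)(v-u)^{-4},$$
because $v-u\le2n_0+2$. □

An error made at one stage causes further errors later. To sum these effects, define
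$$Y_v^{(l)}=\sum_{0<u_1<\dots<u_l<v}\mathcal K(0,u_1)\,\sigma_{u_1}\,\mathcal K(u_1,u_2)\cdots\sigma_{u_l}\,\mathcal K(u_l,v),\qquad Y_v^{(0)}=\mathcal K(0,v).$$
Similar products over selected steps occur in the lower bounds of [17]. Here we need an upper bound on their sum.

**Lemma 3 (Chains).** *With $\Gamma=C\ell^{10}$, for all $l\ge0$,*
$$N^2Y_N^{(l)}+\sum_{0<v<N}\sigma_vY_v^{(l)}\le\Gamma^{l+1}.$$

**Proof.** Let $\beta=1/(14\ell)$. Give a chain $u_0<u_1<\dots<u_{l+1}$ the weight
$$\prod_{i=1}^l\beta\sigma_{u_i}\ \prod_{i=0}^l(u_{i+1}-u_i)^{-2}.$$
We claim that, for $0\le j\le\log_2N$ and multiples $u<v$ of $2^j$, the chains from $u$ to $v$ whose interior points all have valuation below $j$ have total weight at most $z_j(v-u)^{-2}$, where $z_j=1/(1-7\beta j)$.

The claim is clear for $j=0$. Since $\sum_{0<i<d}(1/i+1/(d-i))^2\le2\pi^2/3<7$, we have
$$\sum_{u<i<v,\ 2^j\mid i}\frac{4^j}{(i-u)^2(v-i)^2}\le\frac7{(v-u)^2}.$$
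To pass from $j$ to $j+1$, cut a chain at its points of valuation $j$ and apply this inequality once for each cut. The resulting constant is $\sum_{l\ge0}z_j(7\beta z_j)^l=z_{j+1}$, which proves the claim.

Let $Z_v$ be the total weight of all chains from $0$ to $v$. The claim gives $Z_N\le2N^{-2}$. Also
$$Z_N=N^{-2}+\sum_{0<v<N}Z_v\,\beta\sigma_v(N-v)^{-2},$$
so $\sum_{0<v<N}\sigma_vZ_v\le1/\beta$.

If $i_*$ attains $\sigma_*$, Lemma 2(ii) gives
$$\mathcal K(u,v)\le\frac\Lambda\beta\Big(\frac1{(v-u)^2}+\frac{\beta\sigma_{i_*}}{(i_*-u)^2(v-i_*)^2}\Big),$$
with the second term absent when $v=u+1$. Substitute this in $Y_v^{(l)}$ and expand. Each term corresponds to a chain with at most $2l+1$ interior points. Each such chain arises at most $2^{2l+1}$ times, since the original points form a subset of it. Therefore
$$Y_v^{(l)}\le(\Lambda/\beta)^{l+1}\beta^{-l}\,2^{2l+1}Z_v,$$
and the lemma holds with $\Gamma=4\Lambda/\beta^2$. □

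We next compare the cycle with its linear model. Let $\mathcal B$ be a convex set containing $w$, and let $0\prec H\preceq L_FI$ be a fixed matrix. For the rest of this subsection, assume that
$$e^{-\delta}H\preceq\nabla^2F\preceq e^\delta H\ \text{ on }\mathcal B,\qquad \delta\le c_0\ell^{-22},\tag{A.5}$$
where $c_0$ is a sufficiently small absolute constant. Put $\bar H=H+I/T$.

Consider an epoch of length $m'$ and step size $\eta'$, with snapshot gradient $g$. Let $d_t=x_t-x_0$, and let $g'$ be the next snapshot gradient. As long as the iterates remain in $\mathcal B$,
$$d_{t+1}=d_t-\eta'\big(g+Hd_t+H^{1/2}r_t+\zeta_t\big),\qquad g'=g+Hd_{m'}+H^{1/2}r_{m'}.\tag{A.6}$$
Here $H^{1/2}r_t=\nabla F(x_t)-g-Hd_t$ and $\zeta_t=G_t-\nabla F(x_t)$. With $\mathbb E_t$ denoting expectation given the past,
$$\|r_t\|\le2\delta\|H^{1/2}d_t\|,\qquad \mathbb E_t\zeta_t=0,\qquad \eta\,\mathbb E_t\|\zeta_t\|^2\le3\delta^2\|H^{1/2}d_t\|^2.\tag{A.7}$$
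The first bound follows by integrating the Hessian. The last follows from $\eta L/b\le\delta^2$ and cocoercivity:
$$\mathbb E_t\|\zeta_t\|^2\le\frac1{bn}\sum_i\|\nabla f_i(x_t)-\nabla f_i(x_0)\|^2\le\frac Lb\,d_t^T(\nabla F(x_t)-g).$$

From the first iterate outside $\mathcal B$ onward, we set $r_t=\zeta_t=0$ and take (A.6) as a definition. This *auxiliary process* always satisfies (A.7). Its iterates agree with the true ones up to and including the first iterate outside $\mathcal B$.

Let $g^u$ be the auxiliary gradient at the start of stage $u$, and let $g^N$ be the final one. Let $s^u$ be the displacement during stage $u$, and put $y_u=\|\omega_u(H)g^u\|_{L^2}$.

**Lemma 4 (One stage).** *With $\delta_1=C\delta\ell^2$,*
$$g^{u+1}=\phi_u(H)g^u+\sigma_u\omega_u(H)e_u,\qquad s^u=-H^{-1}(I-\phi_u(H))g^u+\sigma_u\sqrt T\,e_u',$$
*where $\|e_u\|_{L^2},\|e_u'\|_{L^2}\le\delta_1y_u$. The displacement during stage $u$, stopped at any stopping time, has $L^2$ norm at most $C\sigma_u\sqrt T\,y_u$.*

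**Proof.** For a long stage, $d_1=-\eta'g^u$ with $\eta'\le\sigma_u$. All claims follow from (A.6), (A.7) and $\bar H\succeq I/T$.

*One epoch of a short stage.* Let its duration be $\tau'=m'\eta\le2$, and put
$$J=I-\eta H,\qquad B=\|\tau'\bar H^{1/2}(I+\tau'H)^{-1}g\|_{L^2}.$$
The unperturbed displacement is $\bar d_t=-H^{-1}(I-J^t)g$. For $t\le m'$,
$$0\le\frac{1-(1-\eta\lambda)^t}\lambda\le\frac{2\tau'}{1+\tau'\lambda},\tag{A.8}$$
so $\max_t\|\bar H^{1/2}\bar d_t\|$ has $L^2$ norm at most $2B$.

The error $q_t=d_t-\bar d_t$ equals $-\eta\sum_{i<t}J^{t-1-i}(H^{1/2}r_i+\zeta_i)$. We have $\|\eta HJ^j\|\le1/(j+1)$ and $\sum_{j\le m}1/j\le\ell$. Using (A.7) and the orthogonality of the $\zeta_i$,
$$\|H^{1/2}q_t\|_{L^2}\le4\delta\ell\max_{i<t}\|H^{1/2}d_i\|_{L^2}.$$
It follows that $\max_t\|H^{1/2}d_t\|_{L^2}\le4B$, and
$$g'=J^{m'}g+H^{1/2}z,\qquad \|z\|_{L^2}\le C\delta\ell B.\tag{A.9}$$
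Since $J^2+\eta H\preceq I$, we also have
$$\mathbb E_t\|q_{t+1}\|^2\le\|q_t\|^2+\eta\|r_t\|^2+\eta^2\mathbb E_t\|\zeta_t\|^2.$$
Thus, for every stopping time $t^\circ\le m'$,
$$\|q_{t^\circ}\|_{L^2}\le C\delta B,\qquad \|d_{t^\circ}\|_{L^2}\le C\sqrt T\,B.\tag{A.10}$$

*The whole short stage.* Its epochs $j=0,\dots,j_1$, where $j_1=\log_2m$, have durations $\tau_j=2^{1-j}$. Let $B_j$ and $z_j$ be the quantities above for epoch $j$. Let $\Phi_{i,j}(\lambda)$ be the product of the linear factors of epochs $i,\dots,j-1$. The gradient at the start of epoch $j$ is
$$\Phi_{0,j}(H)g^u+\sum_{i<j}\Phi_{i+1,j}(H)H^{1/2}z_i.\tag{A.11}$$
For $i\le j$ we have $\Phi_{i,j}/(1+\tau_j\lambda)\le1/(1+\tau_i\lambda)$. For $i\ge1$ we have $(\lambda+1/T)/(1+\tau_i\lambda)\le1/\tau_i$. Hence the first term of (A.11) contributes at most $\tau_jy_u$ to $B_j$, and the sum contributes at most
$$\tilde B_j:=2\tau_j\sum_{i<j}\frac{\|z_i\|_{L^2}}{\tau_i}\le C\delta\ell\,\tau_j\sum_{i<j}\frac{B_i}{\tau_i}.$$
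There are at most $\ell$ epochs. Induction therefore gives $B_j\le2\tau_jy_u$ and $\tilde B_j\le C\delta\ell^2\tau_jy_u$.

Next, $(1+\lambda)\Phi_{i+1,j_1+1}\le3/\tau_i$ for every $i\le j_1$. For $i=j_1$ this uses $\lambda\le1/\eta=1/\tau_{j_1}$. So (A.11) with $j=j_1+1$ gives
$$\|e_u\|_{L^2}\le3\sum_i\|z_i\|_{L^2}/\tau_i\le C\delta\ell^2y_u.$$
By (A.8) and (A.10), the total displacement differs from its unperturbed value by at most
$$\sum_j\big(2\sqrt T\tilde B_j+C\delta B_j\big)\le C\delta\ell^2\sqrt T\,y_u$$
in $L^2$. The bound on the stopped displacement follows by summing (A.10). □

**Lemma 5 (One cycle).** *Assume (A.5). Put*
$$g=\nabla F(w),\qquad \Delta=g^T\bar H^{-1}g\le T\|g\|^2,\qquad \bar s=-H^{-1}(I-p(H))g.$$
*Let $w_+$ be the output of the cycle, and let $\mathcal E$ be the event that all its iterates lie in $\mathcal B$. Let $w^\circ$ be the first iterate outside $\mathcal B$, or $w_+$ if there is none. Then*
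$$\|w^\circ-w\|_{L^2}\le C\ell^{10}\sqrt{T\Delta},\tag{A.12}$$
$$\|\mathbf 1_{\mathcal E}(\nabla F(w_+)-p(H)g)\|_{L^2}\le C\delta\ell^{22}\sqrt{\Delta/T},\tag{A.13}$$
$$\|\mathbf 1_{\mathcal E}(w_+-w-\bar s)\|_{L^2}\le C\delta\ell^{22}\sqrt{T\Delta}.\tag{A.14}$$

**Proof.** By Lemma 4,
$$g^v=W_{0,v}(H)g+\sum_{0<u<v}\sigma_uW_{u,v}(H)\omega_u(H)e_u.$$
Put $\tilde y_v=\|\omega_v(H)(g^v-W_{0,v}(H)g)\|_{L^2}$. Since $g=\omega_0(H)\bar H^{-1/2}g$,
$$y_v\le\mathcal K(0,v)\sqrt\Delta+\tilde y_v,\qquad \tilde y_v\le\delta_1\sum_{0<u<v}\mathcal K(u,v)\sigma_uy_u.$$
Iterating gives $y_v\le\sqrt\Delta\sum_{l\ge0}\delta_1^lY_v^{(l)}$, and the same bound for $\tilde y_v$ with $l\ge1$. By (A.5), $\delta_1\Gamma\le1/2$. Lemma 3 now yields
$$\sum_{0<u<N}\sigma_uy_u\le2\Gamma\sqrt\Delta,\qquad N^2\tilde y_N+\sum_{0<u<N}\sigma_u\tilde y_u\le2\delta_1\Gamma^2\sqrt\Delta.$$
Summing the stopped displacements of Lemma 4 proves (A.12). Next, $\|g^N-p(H)g\|_{L^2}\le\sqrt T\,\tilde y_N$ and $N^2=4T$, which proves (A.13).

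Finally, $(1-\phi_u)/\lambda\le C\sigma_u\sqrt T\omega_u$, and the unperturbed displacements add up to $\bar s$. The left side of (A.14) is therefore at most $C\sqrt T\sum_u\sigma_u(\tilde y_u+\delta_1y_u)$, which proves (A.14). □

**Parameters and work.** We return to the original scale. Both theorems use $\delta=\delta(T')$ for some $T'\ge T$. By the minimality of $K$,
$$K^2\le1+\frac{8T\max\{L,bL_F\}}{n\delta^2}.$$
Put $\ell'=\log_2(4n+LT')\ge2$. Since $m<2n$ and $bL_F\le nL$, we get $\ell\le(\alpha+3)\ell'$. Once $c_0$ is fixed, choose $\alpha$ with $2^{\alpha-22}\ge(\alpha+3)^{22}/c_0$. Then $\delta\le c_0\ell^{-22}$, as (A.5) requires.

Since $bm<2n$, a short stage costs $O(n\log2n)$. Thus a cycle, together with the test (6), costs
$$O\Big(\log(2n)\big(n+\delta^{-1}\sqrt{n\kappa_b\,\mu T}\big)\Big).\tag{A.15}$$

### A2. Proof of Theorem 1

*Step 1: each trial is accepted with probability at least $1/2$.* Drop the index $k$. Take $H=\nabla^2F(w)$, and let $\mathcal B$ be the ball of radius $\delta/M$ about $w$. Then (A.5) holds. Since $MT\|g\|\le\delta^2$, inequality (A.12) shows that $\mathcal E$ fails with probability at most $C\ell^{10}\delta\le1/4$.

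Write $s=w_+-w$. Apply Markov's inequality to (A.13) and (A.14). With probability at least $1/2$, the event $\mathcal E$ holds and
$$\|g_+-p(H)g\|\le Cc_0\sqrt{\Delta/T},\qquad \|s-\bar s\|\le Cc_0\sqrt{T\Delta}.\tag{A.16}$$
We show that (6) then holds.

By Lemma 2(i),
$$\frac c{\lambda+1/T}\le\frac{1-|p|}\lambda\le\frac{1-p}\lambda\le\frac C{\lambda+1/T},\qquad Tp^2\le\frac C{\lambda+1/T}.$$
Consequently $\|\bar H^{1/2}\bar s\|^2\le C\Delta$, $T\|p(H)g\|^2\le C\Delta$, and
$$g^T\bar s+\tfrac12\bar s^TH\bar s=-\tfrac12g^TH^{-1}(I-p(H)^2)g\le-c\Delta.\tag{A.17}$$
For small $c_0$, (A.16) gives $\|g_+\|\le2\|g\|$ and $T\|g_+\|^2\le C\Delta$.

On $\mathcal E$ we have $g_+=g+Hs+H^{1/2}r$ with $\|r\|\le2\delta\|H^{1/2}s\|$. Hence
$$\bar H(s-\bar s)=g_+-p(H)g-H^{1/2}r+(s-\bar s)/T.$$
Multiply by $\bar H^{-1/2}$ and use (A.16) to get
$$\|\bar H^{1/2}(s-\bar s)\|\le Cc_0\sqrt\Delta+2\delta\|\bar H^{1/2}s\|.$$
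Therefore $\|\bar H^{1/2}(s-\bar s)\|\le Cc_0\sqrt\Delta$. With (A.17), and for $c_0$ small enough,
$$F(w_+)-F(w)\le g^Ts+\tfrac12e^\delta s^THs\le-\tfrac c2\Delta,\qquad s^T(g_+-g)\le e^\delta s^THs\le C\Delta.$$
Thus (6) holds for an absolute constant $\gamma\ge1$.

*Step 2: consequences of acceptance.* Steps 2 and 3 are deterministic. Let $E_k=F(w_k)-F(w_*)$. By (6), $E_k$ decreases. We have $\|g_k\|^2\ge2\mu E_k$ and $E_k\le D\|g_k\|$, so (6) gives
$$E_k\ge E_{k+1}\Big(1+\frac1\gamma\max\Big\{2\mu T_k,\frac{T_k\|g_{k+1}\|}D\Big\}\Big).\tag{A.18}$$

Let $s=w_{k+1}-w_k$, which is nonzero by (6). Convexity and (6) give
$$\gamma^2\|g_k\|^2\|s\|^2\ge\gamma^2(E_k-E_{k+1})^2\ge4T_k\|g_{k+1}\|^2\,s^T(g_{k+1}-g_k).$$
Together with strong convexity, this bounds the BB step on both sides:
$$8T_k\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\le\hat T_{k+1}\le\frac{2\gamma^2}\mu.\tag{A.19}$$
In particular, $\delta_k\ge\delta_*:=\delta(2\gamma^2/\mu)$, and $1/\delta_*=\tilde O(1)$.

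Define
$$U_k=\frac{\delta_k^2\|g_k\|^2}{T_k}=\max\Big\{\frac{\delta_k^2\|g_k\|^2}{\hat T_k},\,M\|g_k\|^3\Big\}.$$
Since $\delta_k$ does not increase, (A.19) implies
$$U_{k+1}\le\max\{U_k/8,\ M\|g_{k+1}\|^3\}.\tag{A.20}$$
Also $\|g_k\|^2\le2LE_0$ and $\|g_k\|\le LD$. Hence, for every $k$,
$$\frac{\delta_*^2\mu^2}{\gamma^2}E_k\le U_k\le2L^2(1+MD)E_0.\tag{A.21}$$

*Step 3: counting cycles.* The cap on $T_k$ is treated much as in the analysis of regularized Newton steps in [26]. Put $A=\log(2n\kappa(1+MD))$, and call $k$ *slow* if $U_{k+1}>U_k/8$. There are no slow indices when $M=0$.

For slow $k$, (A.20) and $\|g_{k+1}\|\le2\|g_k\|$ give
$$U_k/8<U_{k+1}\le M\|g_{k+1}\|^3\le8U_k,\qquad T_k\|g_{k+1}\|\ge\frac{\delta_*^2}{32M}.\tag{A.22}$$
We have $T_k\le2\gamma^2/\mu$, $E_{k+1}\ge\|g_{k+1}\|^2/(2L)$ and $E_0\le LD^2/2$. So for slow $k$,
$$\log\frac{E_0}{E_{k+1}}\le2\log\frac{64\gamma^2\kappa MD}{\delta_*^2}=O(A).\tag{A.23}$$
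By (A.18) and (A.22), each slow index divides the error by at least $1+\delta_*^2/(32\gamma MD)$. The number $S$ of slow indices is therefore $\tilde O(1+MD)$.

Let $k_1$ be one more than the last slow index, or $0$ if there is none. We have $U_{k_1}\le8^{2S-k_1}U_0$. Together with (A.21) and (A.23), this gives
$$k_1\le2S+O(A)=\tilde O(1+MD).$$
Since $\mu T_k\le2\gamma^2$, (A.18) and (A.23) also give $\sum_{k<k_1}\mu T_k=O(A)$. By the Cauchy–Schwarz inequality,
$$\sum_{k<k_1}\sqrt{\mu T_k}=\tilde O\big(\sqrt{1+MD}\big).$$
After $k_1$, each cycle divides $U_k$ by at least $8$. By (A.21), accuracy $\epsilon$ is reached within $O(A+\log(1/\epsilon))$ further cycles, each with $\mu T_k=O(1)$. Summing (A.15) bounds the work of the accepted cycles by (7).

All trials at iteration $k$ have the same cost, which is fixed before they start. By Step 1, their conditional expected number is at most two. This proves the theorem. □

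### A3. Proof of Theorem 2

The work per cycle is given by (A.15).

First let $\lambda_1=0$. Take $H=\nabla^2F(w_*)$. Let $\mathcal B=\mathbb R^d$ in case (a), and let $\mathcal B$ be the ball of radius $r_*$ about $w_*$ in case (b). Write $g_k=\nabla F(w_k)$. In case (b),
$$\|w_0-w_*\|\le\|g_0\|/\mu\le r_*/2.$$

Let $\mathcal E_k$ be the event that the first $k$ cycles stay in $\mathcal B$, and let $\mathcal E=\bigcap_k\mathcal E_k$. Lemma 2(i) and $T=480/\mu$ give $\|p(H)\|\le1/4$. Applying (A.13) to each cycle, conditionally on the past, gives
$$\mathbb E\big[\mathbf 1_{\mathcal E_k}\|g_k\|^2\big]\le4^{-k}\|g_0\|^2.$$
The stated rate follows from
$$2\mu\big(F(w)-F(w_*)\big)\le\|\nabla F(w)\|^2\le2L\big(F(w)-F(w_*)\big).$$

In case (a), $\mathcal E$ is certain. In case (b), leaving $\mathcal B$ requires a displacement of at least $r_*/2$ from $w_0$. By (A.12) and Markov's inequality,
$$\Pr(\mathcal E^c)\le\frac2{r_*}\sum_{k\ge0}C\ell^{10}T\,2^{-k}\|g_0\|\le C\ell^{10}\delta\xi\le\xi.$$

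Now let $\lambda_1>0$. On the subspace of vectors supported on the support of $w_*$, consider the smooth components
$$f_i(w)+\lambda_1\operatorname{sign}(w_*)^Tw.$$
They satisfy the hypotheses just used. Their average is minimized at $w_*$, and the norm of its gradient at $w_0$ is at most $\operatorname{dist}(0,\partial P(w_0))$. Run the cycles on this restricted problem with the same mini-batches, and let $\mathcal E$ be the event obtained above.

We show by induction that the restricted and original iterates coincide on $\mathcal E$. If the snapshot and the current iterate lie within $r_*$ of $w_*$, then
$$\|G_t-\nabla F(w_*)\|\le3Lr_*.$$
Off the support this gives $|G_{t,j}|\le\lambda_1$, so soft thresholding keeps coordinate $j$ at zero for every step size. On the support, the next restricted iterate has the signs of $w_*$, because $r_*<|w_{*,j}|$. It therefore equals the result of soft thresholding.

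Finally, $P$ agrees with the restricted objective at all these points. This completes the proof. □

## References

[1] R. Johnson, T. Zhang, Accelerating stochastic gradient descent using predictive variance reduction, NIPS, 2013.

[2] L. Xiao, T. Zhang, A proximal stochastic gradient method with progressive variance reduction, SIAM J. Optim. 24 (2014) 2057–2075.

[3] J. Konečný, J. Liu, P. Richtárik, M. Takáč, Mini-batch semi-stochastic gradient descent in the proximal setting, IEEE J. Sel. Top. Signal Process. 10 (2016) 242–255.

[4] H. Lin, J. Mairal, Z. Harchaoui, A universal catalyst for first-order optimization, NIPS, 2015.

[5] Z. Allen-Zhu, Katyusha: the first direct acceleration of stochastic gradient methods, STOC, 2017.

[6] G. Lan, Y. Zhou, An optimal randomized incremental gradient method, Math. Program. 171 (2018) 167–215.

[7] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, NIPS, 2016.

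[8] J. Barzilai, J.M. Borwein, Two-point step size gradient methods, IMA J. Numer. Anal. 8 (1988) 141–148.

[9] C. Tan, S. Ma, Y.-H. Dai, Y. Qian, Barzilai–Borwein step size for stochastic gradient descent, NIPS, 2016.

[10] B. Li, L. Wang, G.B. Giannakis, Almost tune-free variance reduction, arXiv:1908.09345.

[11] Z. Yang, C. Wang, Y. Zang, J. Li, Mini-batch algorithms with Barzilai–Borwein update step, Neurocomputing 314 (2018) 177–185.

[12] D. Young, On Richardson's method for solving linear systems with positive definite matrices, J. Math. and Phys. 32 (1953) 243–255.

[13] V.I. Lebedev, S.A. Finogenov, Ordering of the iterative parameters in the cyclical Chebyshev iterative method, USSR Comput. Math. Math. Phys. 11 (1971) 155–170.

[14] N. Agarwal, S. Goel, C. Zhang, Acceleration via fractal learning rate schedules, ICML, 2021.

[15] J.M. Altschuler, P.A. Parrilo, Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule, J. ACM 72 (2025).

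[16] J. Bok, J.M. Altschuler, Accelerating proximal gradient descent via silver stepsizes, arXiv:2412.05497.

[17] Y. Ye, K. Liu, Silver rate is (almost) optimal for gradient descent, arXiv:2609.09152; and K. Liu, Y. Ye, the strongly convex case, arXiv:2609.26873.

[18] Y. Jeong, Y. Hong, Silver rate is sharp for gradient descent, arXiv:2611.30100.

[19] Adaptive gradient descent breaks the silver rate, arXiv:2612.38130.

[20] Canopy gradient descent achieves a $T^{-27/20}$ rate with randomized step lengths, arXiv:2612.48042.

[21] Stepsize-based acceleration of gradient descent with unknown smoothness constants, arXiv:2612.49304.

[22] J.M. Altschuler, P.A. Parrilo, Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule, preprint, 2024.

[23] J. Wu, P. Marion, P. Bartlett, Large stepsizes accelerate gradient descent for regularized logistic regression, preprint, 2025.

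[24] L. Bai, Y. Zeng, B. Zhou, Generalization of silver stepsize schedule to stochastic optimization, arXiv:2511.21917.

[25] F. Bach, Self-concordant analysis for logistic regression, Electron. J. Stat. 4 (2010) 384–414.

[26] N. Doikov, Minimizing quasi-self-concordant functions by gradient regularization of Newton method, preprint, 2023.
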